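# Maximum Causal Entropy Duality by a Vanishing Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The principle of maximum causal entropy estimates an unknown process that interacts with a known one. Its main theorem says that the estimate is given by a softened Bellman recursion, has no duality gap, and minimizes worst-case log-loss. Existing proofs obtain the Lagrange multipliers from a general theorem of convex duality. This work obtains them by minimizing a smooth function with a small linear penalty. The proof uses only Gibbs' inequality, the first-derivative test, and compactness. It also removes the positivity hypothesis from the duality and log-loss statements and shows exactly when optimal multipliers exist.**

***Index Terms*—Maximum entropy, causal entropy, Lagrangian duality, minimax log-loss, inverse optimal control.**

## I. Introduction

MAXIMUM entropy estimation [1] selects the most uncertain distribution that is consistent with given constraints, and this choice is also the best worst-case predictor under log-loss [2], [3]. Ziebart, Bagnell, and Dey [4] extended the principle to processes with feedback. Their main result is stated in three parts: a recursive formula for the dual problem and its solution, strong duality, and a robust prediction guarantee [4, Theorems 3, 4, and 7].

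Any proof has two tasks. The first is to maximize the Lagrangian for *fixed* multipliers. The original paper and a later primer [5] do this by differentiating with respect to each conditional probability. Shorter arguments are now known, by backward induction [6] or by a telescoping identity [7]–[9] that already appears as [4, Lemma 2]. We prove and use this identity, and claim no novelty for it.

The second task is to *find* multipliers for which the recursive distribution solves the constrained problem. The established route changes coordinates to make the problem convex and then invokes a strong duality theorem, in a refined form that allows tight and redundant affine constraints.

In this work, we replace that route with a direct argument. We add the penalty $\frac1n\sum_i\theta_i$ to the dual objective and minimize. The first-derivative test then gives one chain of inequalities, from which primal optimality, strong duality, and robustness all follow. The same penalty keeps the multipliers bounded when a positive feasible distribution exists. The proof makes no use of convexity, and it invokes no separation, multiplier, or minimax theorem.

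The devices have precedents in other settings. Adding a small multiple of a norm to produce nearly critical points appears in [10], and Borwein and Lewis apply it to the log-sum-exp function to prove Gordan's theorem [11, Sections 2.1–2.2]. That proof is the closest model for ours. The correspondence between $\ell_1$ penalties and relaxed entropy constraints is developed in [12] and noted in [4]. Our boundedness step is a standard recession-direction argument [13]. For ordinary Shannon entropy, duality without positivity is known [14], [15]. Our contribution is to combine these ideas into a short, self-contained proof of the whole causal theorem. Appendix C compares it with the alternatives.

## II. The Estimation Task

### A. Motivating Example

Consider one bit $Y$ constrained by $\mathbb E[-Y]\ge0$. The only feasible distribution is concentrated at $0$. The dual objective is $\log(1+e^{-\theta})$ for $\theta\ge0$, and it has no minimizer.

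After adding $\theta/n$, with $n\ge2$, the minimizer is $\theta=\log(n-1)$. The associated exponential-family distribution gives $Y=1$ probability $1/n$. It violates the constraint by only $1/n$, its entropy is at least the dual objective, and it converges to the solution. The same three properties hold, along a subsequence, for arbitrary interacting processes.

### B. Causally Conditioned Distributions

We use the finite-alphabet, finite-horizon setting of [4]. A **trajectory** is a sequence $\omega=(x_1,y_1,\dots,x_T,y_T)$. Its **histories** are the prefixes

$$w_t=(x_1,y_1,\dots,x_t,y_t),\qquad u_t=(w_{t-1},x_t),$$

with $w_0=\varnothing$ and $w_T=\omega$. Appendix A lists the remaining conventions.

*Definition 1:* The **known process** $K$ and a **policy** $P$ are products of conditional probabilities,

$$K(\omega)=\prod_{t=1}^T K(x_t|w_{t-1}),\qquad P(\omega)=\prod_{t=1}^T P(y_t|u_t).$$

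The set of policies is $\Xi$. Drawing symbols alternately from the two processes produces the joint distribution $PK$, whose expectation is denoted $\mathbb E_P$. We write $P\equiv Q$ if the policies agree on $\Omega=\{\omega:K(\omega)>0\}$, that is, if $PK=QK$.

The set $\Xi$ is compact, being a continuous image of a product of simplices. In [4] it is described by affine constraints. The next lemma, which is [4, Corollary 1], serves only to confirm that we are solving the same problem. All deferred proofs are in Appendix B.

*Lemma 1:* A function $P\ge0$ on trajectories belongs to $\Xi$ if and only if its partial sums $p_t=\sum_{y_{t+1:T}}P(\omega)$ satisfy $p_0=1$ and each $p_t$ is independent of $x_{t+1:T}$.

*Definition 2:* The **causal log-loss** and the **causal entropy** are

$$L(P,Q)=\mathbb E_P[-\log Q(\omega)]\in[0,\infty],\qquad H(P)=L(P,P).$$

The function $H$ is continuous, and $L(P,\cdot)$ is continuous as a map into $[0,\infty]$. **Gibbs' inequality** states that

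$$H(P)\le L(P,Q),\quad\text{with equality if and only if }P\equiv Q.\tag{1}$$

Indeed, $\log s\le s-1$ gives $\mathbb E_P[\log(Q/P)]\le\sum_{PK>0}(QK-PK)\le0$. Equality forces $QK=PK$ on the support of $PK$, and hence everywhere.

### C. Affine Constraints

The constraints in [4] are $\mathbb E_P[\mathcal F_g]+c_g=0$ and $\mathbb E_P[\mathcal F_h]+c_h\ge0$, where $\mathcal F_g$ and $\mathcal F_h$ are arbitrary vector-valued functions of the trajectory. We split each equality into two inequalities by setting

$$f=(\mathcal F_g+c_g,\;-\mathcal F_g-c_g,\;\mathcal F_h+c_h)\in\mathbb R^d,\qquad m(P)=\mathbb E_P[f].$$

The estimation task is to maximize $H$ over the **feasible set**

$$\Gamma=\{P\in\Xi: m(P)\ge0\}.$$

Its **Lagrangian** is $H(P)+\theta\cdot m(P)$ with $\theta\ge0$. Writing $\theta=(\lambda^+,\lambda^-,\gamma)$ and $\lambda=\lambda^+-\lambda^-$ recovers the free multipliers $\lambda$ and the nonnegative multipliers $\gamma$ of [4].

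## III. Maximum Causal Entropy Duality

### A. The Recursive Estimator

*Definition 3:* For $\theta\in\mathbb R^d$, the **potential** $V_\theta$ is defined backward from $V_\theta(w_T)=\theta\cdot f(w_T)$ by

$$V_\theta(u_t)=\log\sum_{y_t}e^{V_\theta(u_t,y_t)},\qquad V_\theta(w_{t-1})=\sum_{x_t}K(x_t|w_{t-1})\,V_\theta(w_{t-1},x_t).\tag{2}$$

The **recursive policy** and the **root potential** are

$$Q_\theta(y_t|u_t)=e^{V_\theta(w_t)-V_\theta(u_t)},\qquad D(\theta)=V_\theta(\varnothing).\tag{3}$$

By construction, $Q_\theta$ is a strictly positive policy and $D$ is smooth on $\mathbb R^d$.

Both operations in Equation 2 commute with adding a constant. In the notation of [4], therefore, $V_\theta=\log Z_{\lambda,\gamma}+\lambda\cdot c_g+\gamma\cdot c_h$ at every nonempty history. Thus $D$ is the objective in [4, Equation 17], and $Q_\theta$ is the distribution in [4, Equation 18].

### B. Duality and Robust Performance

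*Theorem 1:*

**(a) Form of the dual.** For every $\theta\in\mathbb R^d$,

$$D(\theta)=\max_{P\in\Xi}\,[H(P)+\theta\cdot m(P)],$$

and the maximizers are exactly the policies $P\equiv Q_\theta$.

If $\Gamma$ is nonempty, the following also hold.

**(b) Strong duality.** The causal entropy has a maximizer $P^*$ on $\Gamma$, unique up to $\equiv$, and $H(P^*)=\inf_{\theta\ge0}D(\theta)$.

**(c) Robustness.** We have

$$\min_{Q\in\Xi}\,\sup_{P\in\Gamma}L(P,Q)=H(P^*),$$

and the minimizers are exactly the policies $Q\equiv P^*$.

**(d) Form of the solution.** Every minimizer $\theta^*$ of $D$ over $\theta\ge0$ satisfies $Q_{\theta^*}\equiv P^*$. Such a minimizer exists if and only if some policy in $\Gamma$ is positive on $\Omega$.

Parts (a) and (d) give Theorem 3 of [4], part (b) gives its Theorem 4, and part (c) gives its Theorem 7. The last two are stated there under the assumption that a strictly positive feasible policy exists. Here feasibility suffices.

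### C. Maximum Causal Likelihood

The likelihood interpretation [4, Theorem 5] follows from the same proof, even when no optimal parameter exists.

*Corollary 1:* Suppose that all constraints are equalities and that the true policy $P^\circ$ satisfies them. Then $D(\theta)=L(P^\circ,Q_\theta)$, so minimizing $D$ maximizes the causal log-likelihood. Along any sequence of parameters whose log-likelihood tends to the supremum, the Kullback–Leibler divergence $\mathrm{KL}(P^*K\,\|\,Q_\theta K)$ tends to zero.

### D. Generalization to Convex Feasible Sets

A footnote in [4] remarks that nonlinear convex constraints can also be handled. The next result covers this case. Its proof needs one standard fact of convex analysis, which Theorem 1 does not use.

*Corollary 2:* Let $h=(h_1,\dots,h_N)$ consist of continuous concave functions of the joint distribution, and suppose that $\Gamma=\{P\in\Xi:h(PK)\ge0\}$ is nonempty. Then parts (b) and (c) hold, with dual problem

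$$\inf_{\gamma\ge0}\,\max_{P\in\Xi}\,[H(P)+\gamma\cdot h(PK)].$$

## IV. Inverse Optimal Control

When the $x_t$ are states and the $y_t$ are actions, $\theta\cdot f$ acts as a reward. For Markovian dynamics and additive rewards, the recursion over histories reduces to the softened Bellman equation of [4, Corollary 2].

*Corollary 3:* Suppose that $K(x_{t+1}|w_t)=K(x_{t+1}|x_t,y_t)$ and $\theta\cdot f(\omega)=c+\sum_t r(x_t,y_t)$. Define $q_T=r$ and

$$v_t(x)=\log\sum_y e^{q_t(x,y)},\qquad q_t(x,y)=r(x,y)+\sum_{x'}K(x'|x,y)\,v_{t+1}(x'),$$

using the second formula for $t<T$. Then $Q_\theta(y_t|u_t)=e^{q_t(x_t,y_t)-v_t(x_t)}$.

## V. Conclusion

The duality and robustness guarantees of maximum causal entropy follow from one telescoping identity and one penalized minimization. Positivity of a feasible policy is needed only to make the optimal multipliers finite, and for that purpose it is both necessary and sufficient.

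## Appendix A: Notational Conventions

Logarithms are natural, and trajectories of probability zero are omitted from expectations. Vector inequalities are coordinatewise. For $\theta\ge0$ we write $|\theta|=\sum_i\theta_i$. Inside an expectation, $\omega$, $u_t$, and $w_t$ denote the random trajectory and its prefixes. Our $P$ and $K$ are written $P(\mathbf y_{1:T}\|\mathbf x_{1:T})$ and $P(\mathbf x_{1:T}\|\mathbf y_{1:T-1})$ in [4].

## Appendix B: Proofs of the Theorems

*Proof of Theorem 1:*

*Part (a).* Under any policy $P$, the conditional distribution of $x_t$ given $w_{t-1}$ is $K(\cdot|w_{t-1})$. Equation 2 therefore gives $\mathbb E_P[V_\theta(u_t)]=\mathbb E_P[V_\theta(w_{t-1})]$, and the log-loss of $Q_\theta$ telescopes:

$$L(P,Q_\theta)=\sum_{t=1}^T\mathbb E_P[V_\theta(u_t)-V_\theta(w_t)]=D(\theta)-\theta\cdot m(P).\tag{4}$$

Together with Equation 1, this proves (a).

*Parts (b) and (c).* Equations 1 and 4 also give

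$$0\le H(P)\le L(P,Q_\theta)\le D(\theta)\qquad(P\in\Gamma,\ \theta\ge0).\tag{5}$$

In particular, $D$ is nonnegative on $\theta\ge0$. Hence, for each $n\ge1$, the function $D(\theta)+|\theta|/n$ attains its minimum over $\theta\ge0$, say at $\theta_n$. Put $Q_n=Q_{\theta_n}$.

By (a), the smooth function $\eta\mapsto D(\eta)-\eta\cdot m(Q_n)$ is at least $H(Q_n)$ on $\mathbb R^d$, with equality at $\theta_n$. So $\nabla D(\theta_n)=m(Q_n)$, and the $i$th partial derivative of the penalized function at $\theta_n$ is $m_i(Q_n)+1/n$. By minimality, this derivative is nonnegative, and it vanishes if the $i$th coordinate of $\theta_n$ is positive. Thus

$$m_i(Q_n)\ge-1/n\ \text{ for all } i,\qquad \theta_n\cdot m(Q_n)\le0.\tag{6}$$

Pass to a subsequence along which $Q_n$ converges to a policy $P^*$. The first inequality in Equation 6 shows that $P^*\in\Gamma$. The second, with (a), shows that $D(\theta_n)\le H(Q_n)$. For every $P\in\Gamma$, therefore,

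$$\boxed{\,H(P)\le L(P,Q_n)\le D(\theta_n)\le H(Q_n)\longrightarrow H(P^*).\,}\tag{7}$$

The outer terms show that $P^*$ maximizes $H$ on $\Gamma$. Taking $P=P^*$ gives $D(\theta_n)\to H(P^*)$, which with Equation 5 is strong duality.

Letting $n\to\infty$ in the second term gives $L(P,P^*)\le H(P^*)$ for all $P\in\Gamma$. By Equation 1, every maximizer $P$ of $H$ on $\Gamma$ then satisfies $P\equiv P^*$. The same bound shows that the worst-case loss of any $Q\equiv P^*$ is $H(P^*)$, whereas any $Q\not\equiv P^*$ has $L(P^*,Q)>H(P^*)$. This proves (b) and (c).

*Part (d).* If $\theta^*$ is a minimizer, Equation 5 and (b) give $L(P^*,Q_{\theta^*})\le D(\theta^*)=H(P^*)$. Hence $P^*\equiv Q_{\theta^*}$, and $P^*$ is positive on $\Omega$.

Conversely, let $P^\circ\in\Gamma$ satisfy $P^\circ\ge\delta>0$ on $\Omega$. Every $P\in\Xi$ satisfies $\delta P\le P^\circ$ on $\Omega$, and $-\log Q_n\ge0$, so

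$$0\le\delta L(P,Q_n)\le L(P^\circ,Q_n)\le D(\theta_n).$$

Since $D(\theta_n)$ converges, Equation 4 shows that $\theta_n\cdot m(P)$ is bounded in $n$ for every $P\in\Xi$.

Suppose that $(\theta_n)$ is unbounded. Along a further subsequence, $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to z$, where $z\ge0$ and $|z|=1$. Then $z\cdot m(P)=0$ for all $P\in\Xi$, so (a) gives $D(\theta_n-z)=D(\theta_n)$. Wherever $z_i>0$, the $i$th coordinate of $\theta_n$ tends to infinity, so $\theta_n-z\ge0$ for large $n$. This point has the same value of $D$ and a smaller penalty, contradicting the choice of $\theta_n$.

Thus $(\theta_n)$ has a limit point $\theta^*\ge0$, and $D(\theta^*)=H(P^*)$ by continuity. ∎

*Proof of Lemma 1:* If $P\in\Xi$, summing out $y_T,\dots,y_{t+1}$ in that order leaves $p_t=\prod_{s\le t}P(y_s|u_s)$, which has the stated properties.

Conversely, those properties make $p_t$ a function of $w_t$ with $\sum_{y_t}p_t=p_{t-1}$. Set $P(y_t|u_t)=p_t/p_{t-1}$ when $p_{t-1}>0$. When $p_{t-1}=0$, also $p_t=0$, and we take the uniform distribution. In both cases $p_t=p_{t-1}P(y_t|u_t)$, so $P=p_T$ is the required product. ∎

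*Proof of Corollary 1:* Here $m(P^\circ)=0$, so Equation 4 gives $D(\theta)=L(P^\circ,Q_\theta)$. The divergence equals $L(P^*,Q_\theta)-H(P^*)$. By Equation 5 it is at most $D(\theta)-H(P^*)$, which tends to zero along the sequence by (b). ∎

*Proof of Corollary 2:* A continuous concave function on a simplex is the pointwise infimum of its affine majorants [16, Theorem 12.1]. These majorants lie in a finite-dimensional space, so a countable dense subfamily has the same infimum. List such subfamilies for $h_1,\dots,h_N$ in one sequence, and write its members as $m_i(P)=\mathbb E_P[f_i]$. Then $\Gamma=\{P:m_i(P)\ge0\text{ for all }i\}$.

Repeat the proof of (b) and (c), using at stage $n$ only $f_1,\dots,f_n$, with root potential $D_n$. Equation 6 holds for $i\le n$, so the limit $P^*$ still belongs to $\Gamma$. Equation 7 holds with $D_n$ in place of $D$. It gives optimality, uniqueness, robustness, and $D_n(\theta_n)\to H(P^*)$.

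Let the $j$th coordinate of $\gamma_n$ be the sum of the coordinates of $\theta_n$ attached to the majorants of $h_j$. Then $\gamma_n\cdot h(PK)\le\theta_n\cdot m(P)$ for all $P$, so the dual objective at $\gamma_n$ is at most $D_n(\theta_n)$. At every $\gamma\ge0$ it is at least $H(P^*)$, as is seen by taking $P=P^*$. Hence there is no gap. ∎

*Proof of Corollary 3:* Put $R_t=c+\sum_{s<t}r(x_s,y_s)$. Backward induction in Equation 2 gives $V_\theta(w_t)=R_t+q_t(x_t,y_t)$ and $V_\theta(u_t)=R_t+v_t(x_t)$. The term $R_t$ cancels in Equation 3. ∎

## Appendix C: Alternative Proof Approaches

The shortest proof that we can assemble from earlier work improves on [4] by using the argument of [6]–[9] for part (a), while keeping the duality argument of [4]. Table I compares it with ours.

**TABLE I. Ingredients of the two proofs.**

| Step | Shortest earlier route | This work |
|---|---|---|
| Fixed multipliers | Telescoping and Gibbs' inequality | The same |
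| Convex formulation | Causal polytope and concavity of $H$ | Not needed |
| Zero duality gap | Refined Slater theorem | First-derivative test and a limit |
| Existence of multipliers | Refined Slater theorem | Comparison of $\theta_n$ with $\theta_n-z$ |
| Robustness | Saddle point from optimal multipliers | Already contained in Equation 7 |
| Hypothesis for (b), (c) | A positive feasible policy | A feasible policy |

The earlier route is also brief on the page, but only because it cites the theorem that does the work. Its hypothesis allows inequalities that are tight at every feasible point, so the basic form of Slater's condition, which requires strict inequalities, does not apply directly. It needs the refinement for affine constraints [17, Section 5.2.3], [16, Theorem 28.2], whose proof rests on separating a convex set from a polyhedron. The proof of Theorem 1 given here has no such dependency.

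A second alternative starts from the primal maximizer and perturbs it by mixing with other feasible distributions, as Topsøe does for ordinary entropy [2]. This gives robustness without positivity. However, it requires the convex formulation, and it needs a further result, such as Farkas' lemma, to produce nonnegative multipliers. Penalizing the dual yields the estimate and its multipliers from a single minimization.
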